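\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\ext}{\mathrm{Ext}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{Growth-Based Interpolation of External and Swap Regret:\\ Minimax Rates on Every Graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expert problem when the $d$ experts are the vertices of a graph. The learner competes with every fixed expert, and with every modification rule that moves each expert by distance at most $w$. For every undirected graph, every $w\ge2$ and every horizon $T$, we show that the minimax regret is
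\[
\tilde\Theta\left(\min\left\{T,\ \inf_{r\ge1}\left[\frac{wT}{r}+\sqrt{T\beta(r)}\right]\right\}\right),
\]
where $\beta(r)$ is the largest volume of a ball of radius $r$. On graphs of bounded degree this also holds for $w=1$. For constant $w$ and large $d$, the rate is $T^{2/3}$ on ordered experts, $T^{(D+1)/(D+2)}$ on $D$-dimensional grids, and nearly linear on binary trees. The upper bound is attained in polynomial time.

Up to logarithms, we also determine all regret bounds that can hold simultaneously over $w$. Two impossibility results follow. No algorithm that retains the swap regret bound of sparsity-adaptive methods can benefit from locality. Moreover, there are two classes of rules, each with $\tilde O(\sqrt T)$ minimax regret and each containing the constant rules, whose union has nearly linear minimax regret.
\end{abstract}

\section{Introduction}

Our setting is \emph{Learning from Expert Advice} (LEA) with mixed actions. There are $d\ge2$ experts and a known horizon $T\ge2$. Round $t$ has two steps.
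\begin{enumerate}
\item The learner chooses $p_t$ in the probability simplex $\Delta(d)$.
\item The adversary sees $p_t$ and reveals $l_t\in[-1,1]^d$. The learner pays $\inner{p_t}{l_t}$.
\end{enumerate}
A \emph{rule} is a $d$-by-$d$ row-stochastic matrix $\phi$. The regret against it is
\[
\reg_T(\phi):=\sum_{t=1}^T\sum_{i,j}p_{t,i}\,\phi_{i,j}\,(l_{t,i}-l_{t,j}).
\]
The maximum over constant rules is the external regret $\ext_T$, and the maximum over all rules is the swap regret. Up to logarithms, their minimax rates are $\sqrt T$ and $\min\{T,\sqrt{dT}\}$ \cite{BM,DDFG,PR}. The question is what decides the rate between these extremes.

Lu, Sun and Zhang \cite{LSZ} proposed sparsity. Let $k_\phi$ be the number of experts that $\phi$ does not fix. Their algorithm has $\tilde O(\sqrt T)$ external regret and, for $T\ge d$, $\tilde O(\sqrt{k_\phi T})$ regret against every $\phi$. They observed that a good ordering of the experts improves their analysis, and suggested exploiting the order or geometry that many action spaces come with.

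If the experts are prices or bids, the basic rules suggested by their order are small corrections: replace each action by a nearby one, with a separate choice for each action. Such a rule may move every expert. Sparsity then gives only $\tilde O(\sqrt{dT})$, which is vacuous for $d\ge T$.

\paragraph{Main result} We determine the cost of competing with small corrections in every graph metric. Throughout, $G$ is an undirected graph on the experts with at least one edge, and $\rho$ is its shortest-path distance.

\begin{definition}[Displacement]
The displacement of a rule is $w_\phi:=\max\{\rho(i,j):\phi_{i,j}>0\}$. The class $\Phi_{w,k}$ consists of the constant rules and all rules with $w_\phi\le w$ and $k_\phi\le k$.
\end{definition}

\begin{definition}[Growth]
Let $B(a,r):=\{i:\rho(a,i)\le r\}$. The growth function of $G$ is $\beta(r):=\max_a|B(a,r)|$.
\end{definition}

We prove that, up to logarithmic factors, the minimax regret of $\Phi_{w,k}$ for $w\ge 2$ is
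\begin{equation}\label{eq:rate}
\calR_T(w,k):=\min\left\{T,\ \sqrt{kT},\ \inf_{r\in\N_+}\left[\frac{wT}{r}+\sqrt{T\beta(r)}\right]\right\}.
\end{equation}
No relation between $d$ and $T$ is assumed. For $w=2$ and $k=d$, the formula gives the following rates.
\begin{center}
\begin{tabular}{ll}
\hline
Graph & Minimax regret, up to logarithms\\
\hline
Components of bounded size & $\sqrt T$\\
Path (ordered experts) & $\min\{T^{2/3},\sqrt{dT}\}$\\
Cubic grid of fixed dimension $D$ & $\min\{T^{(D+1)/(D+2)},\sqrt{dT}\}$\\
Balanced binary tree, expander, hypercube, clique & $\min\{T,\sqrt{dT}\}$\\
\hline
\end{tabular}
\end{center}
A perfect matching, a path and a binary tree all give $2^{\Theta(d)}$ deterministic rules, with a bounded number of choices per expert. At $d=T$ their rates are $\sqrt T$, $T^{2/3}$ and $T$. What separates them is the number of experts reachable by \emph{composing} rules, even though the comparator applies its rule only once.

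We also characterize the bounds that adapt to $w_\phi$. Each radius $r$ gives one algorithm with regret $\tilde O(w_\phi T/r+\sqrt{T\beta(r)})$ against all $\phi$ at once. Up to logarithms, every algorithm with external regret at most $T/32$ is dominated by a member of this family.

\paragraph{Techniques} The algorithm runs a swap regret learner on the ball around each \emph{anchor} expert, with a penalty for leaving the anchor. The anchors are weighted by an external regret algorithm that effectively uses only polylogarithmically many of them.

The main work is the lower bound. We find a shallow tree of small degree inside a largest ball. The adversary rewards one path from the root and gradually retracts it. A learner that avoids the end of the path has regret against a rule moving it down the tree, or against the root. A learner that follows the end must visit many experts, and accumulates regret from noise at each.

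\subsection{Related Work}

\paragraph{$\Phi$-regret} The framework is due to Greenwald and Jafari \cite{GJ}. The standard upper bounds reduce it to external regret over the class of rules \cite{BM,GGM}, or use sequential complexities \cite{RST}. Hait, Li, Luo and Zhang \cite{HLLZ} sharpened the adaptive bound of \cite{LSZ} using a prior over rules. Their algorithm is a subroutine of ours.

\paragraph{Local regret} The closest work is by Bowling and Zinkevich \cite{BZ}, who introduced swap regret along the edges of a graph. For out-degree at most $b$ and any root, their Theorem 3 gives $O(T/r+\sqrt{b|E_r|T})$, where $E_r$ is the set of edges starting within distance $r$ of the root. The shape of the trade-off in Eq.~\eqref{eq:rate} is therefore theirs. Their algorithm stays in one ball, so its external regret can be linear. We know of no earlier lower bound in terms of growth.

\paragraph{Lower bounds} For the complete graph, Dagan, Daskalakis, Fishelson and Golowich \cite{DDFG} and Peng and Rubinstein \cite{PR} proved nearly tight lower bounds. From them we take the idea of traversing a tree whose rewards increase with depth, with random events that prevent the learner from cancelling its past regret.

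\paragraph{Few experts} It was shown in \cite{few} that $\tilde O(\sqrt T)$ external regret is possible while using only polylogarithmically many distinct experts. Lemma~\ref{lem:anchor} is a deterministic form of this fact, and we include a short proof.

\paragraph{Technical challenges} The adversaries of \cite{DDFG,PR} may choose a balanced tree of logarithmic depth, so they can afford to lose powers of the depth. Here the graph dictates the tree. It can be unbalanced, with depth polynomial in $T$, and any extra power of the depth would give the wrong exponent. We avoid this loss by giving the heavy and light edges of the tree \cite{ST} different reward increments and different probabilities. A second issue is that algorithms for local and for external regret cannot be combined by a general aggregation theorem, since Corollary~\ref{cor:union} shows that no such theorem holds.

\subsection{Notation}

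We write $[a:b]=\{a,\dots,b\}$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(dT)$. The letter $c$ denotes positive absolute constants that may change between occurrences. A deterministic rule is identified with a map on $[1:d]$. An algorithm \emph{guarantees} $R$ against a rule if its regret against that rule is at most $R$ on every loss sequence. The minimax regret $V_T(\Phi)$ is the infimum of the values that a single algorithm guarantees against all of $\Phi$.

Algorithms are deterministic, so the upper bounds hold against adaptive adversaries. The lower bounds extend to the expected regret of randomized algorithms against oblivious adversaries, by replacing $p_t$ with its expectation.

\section{Technical Ingredients}\label{sec:ingredients}

The first two ingredients give the algorithm, and the last two give the lower bound. The proofs are in Appendix~\ref{app:ingredients}.

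\subsection{Choosing Few Anchors}

Every anchor that receives substantial weight starts a new learning problem. We therefore control the sum, over anchors, of the largest weight that each ever receives.

\begin{lemma}\label{lem:anchor}
Let $\Lambda=1+\log d$. There is an LEA algorithm with $O(d)$ time per round whose predictions $u_t$ have external regret at most $4\sqrt{\Lambda T}$ and satisfy
\[
\sum_{a=1}^d\max_{t\le T}u_{t,a}\le K:=6\Lambda^2\log_2(2T).
\]
\end{lemma}

The algorithm tilts multiplicative weights toward experts whose past weight was small. If the sum of the maxima becomes large, the tilt has earned enough to pay for a restart with half the learning rate.

\subsection{Learning Near an Anchor}

We use the following result of \cite[Section 4]{HLLZ}, after rescaling the losses and applying the doubling trick.

\begin{lemma}[\cite{HLLZ}]\label{lem:hait}
For $m$ experts with losses in $[-1,3]$, there is a deterministic algorithm with $\mathrm{poly}(m)$ time per round such that, for every number $n$ of rounds and every deterministic rule $\phi$,
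\[
\reg_n(\phi)\le c\sqrt{k_\phi\, n\log(2m)}\qquad\text{and}\qquad \ext_n\le c\sqrt{n\log(2m)}.
\]
\end{lemma}

Given a radius $r$, the \emph{local learner at $a$} runs this algorithm on $B(a,r)$ with the penalized losses $l_{t,i}+2\rho(a,i)/r$. After the penalty, every expert outside the ball would be worse than $a$, so the learner can ignore it.

\begin{lemma}\label{lem:local}
Over any $n$ rounds, and measured in the original losses, the local learner at $a$ has regret at most $c\sqrt{n\log(2d)}$ against the expert $a$. Against any deterministic rule $\phi$ of finite displacement, its regret is at most
\[
\frac{2w_\phi n}{r}+c\sqrt{n\min\{k_\phi,\beta(r)\}\log(2d)}.
\]
\end{lemma}

\subsection{An Adversary on a Tree}

Let $\calT$ be a rooted tree whose nodes are $N\ge2$ of the experts, and let $S$ be a nonempty set of internal nodes. A \emph{tree rule} is a deterministic rule that moves at most $N-1$ experts, each along one edge of $\calT$ in either direction. It is \emph{short} if every edge it uses joins a node of $S$ to one of that node's children.

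\begin{lemma}\label{lem:tree}
Suppose $\calT$ has depth at most $h$ and at most $b$ children per node, and let $L=8\log_2(2N)$. Suppose an algorithm guarantees $T/32$ against the constant rule at the root, $R_0$ against all short rules, and $R\ge R_0$ against all tree rules. Then
\[
\frac{hR}{T}+\frac{R_0}{\sqrt{|S|T}}\ \ge\ \frac{1}{2000L^b}.
\]
\end{lemma}

The proof constructs random losses together with two random rules, one moving down the tree and one moving up. While the adversary is active, \emph{every} expert has positive conditional expected regret against a fixed combination of these two rules and the root. As a result, the proof needs no case analysis of the learner's behavior.

\subsection{Finding the Tree}

A breadth-first tree of a ball may have large degrees, and it makes no use of moves longer than one edge. Both defects can be repaired when $w\ge2$, because siblings may then be joined to each other.

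\begin{lemma}\label{lem:geometry}
Let $w\ge2$, $r\ge1$ and $2\le N\le\beta(r)$ be integers. There are a rooted tree on $N$ experts and a set $S$ of at least $N/6$ internal nodes such that:
\begin{itemize}
\item each node has at most three children, and the depth is at most $15\lceil r/w\rceil\log_2(2N)$;
\item each node is within $\rho$-distance $w$ of its children, and within distance $2$ of them if it belongs to $S$.
\end{itemize}
\end{lemma}

\section{Main Result}\label{sec:main}

Let $Q:=(\log d)^{3/2}(\log T)^{1/2}$.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that for every graph $G$, every $T\ge2$, every $w\in[2:d]$ and every $k\in[1:d]$,
\[
\frac{c_1}{\log^4T}\,\calR_T(w,k)\ \le\ V_T(\Phi_{w,k})\ \le\ c_2\,Q\,\calR_T(w,k).
\]
The upper bound also holds for $w=1$. If $G$ has maximum degree at most $b$, then so does the lower bound, with $\log^bT$ in place of $\log^4T$ and with $c_1$ depending on $b$.
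\end{theorem}

On the path, $\beta(r)=\min\{2r+1,d\}$. Hence for ordered experts and every $w\in[1:d]$,
\[
V_T(\Phi_{w,d})=\tilde\Theta\big(\min\{w^{1/3}T^{2/3},\ \sqrt{dT},\ T\}\big).
\]
The grid rate in the introduction follows from $\beta(r)\asymp\min\{r^D,d\}$. The last row of the table holds for every graph of polylogarithmic diameter.

Theorem~\ref{thm:main} is a consequence of two statements about adaptive bounds. The first concerns Algorithm 2 of Appendix~\ref{app:algorithm}, which takes $d\log(dT)\,\mathrm{poly}(\beta(r))$ time per round.

\begin{theorem}\label{thm:upper}
For every $r\in\N_+$, Algorithm 2 guarantees $\ext_T\le cQ\sqrt T$ and, simultaneously for all rules $\phi$ of finite displacement,
\[
\reg_T(\phi)\le\frac{2w_\phi T}{r}+cQ\sqrt{T\min\{k_\phi,\beta(r)\}}.
\]
\end{theorem}

The second says that, as a function of the displacement, essentially no other bound is possible.

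\begin{theorem}\label{thm:frontier}
Fix $k\in[1:d]$ and any algorithm that guarantees $\ext_T\le T/32$. Let $f(w)$ be its worst-case regret against rules with $w_\phi\le w$ and $k_\phi\le k$. There is a single $r\in\N_+$ such that for all $w\in[2:d]$,
\[
f(w)\ \ge\ \frac{c}{\log^4T}\min\left\{T,\ \frac{wT}{r}+\sqrt{T\min\{k,\beta(r)\}}\right\}.
\]
\end{theorem}

\paragraph{Proof sketch} For Theorem~\ref{thm:upper}, we average the local learners with the weights of Lemma~\ref{lem:anchor}. By Cauchy--Schwarz, their regrets add up to $O(\sqrt K)$ times the regret of one learner. For Theorem~\ref{thm:frontier}, take $k=d$ for simplicity. Lemmas~\ref{lem:tree} and~\ref{lem:geometry} show that at each radius, either $f(2)\gtrsim\sqrt{T\beta(r)}$ or $f(w)\gtrsim wT/r$, with both quantities capped at $T$. We take the last radius at which the first alternative holds. The full proofs, including those of the corollaries below, are in Appendix~\ref{app:main}.

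\medskip
The first consequence is that the adaptivity of \cite{LSZ,HLLZ} cannot be extended from sparsity to locality.

\begin{corollary}[Locality and swap regret conflict]\label{cor:conflict}
There is an absolute constant $c>0$ such that, on every connected graph, any algorithm that guarantees swap regret at most $cT/\log^4T$ has worst-case regret at least $c\sqrt{dT}/\log^4T$ against rules of displacement at most $2$.
\end{corollary}

For example, take ordered experts with $d=T^{0.9}$. Any algorithm with $\tilde O(\sqrt{dT})$ swap regret, whatever its features or prior, has regret $\tilde\Omega(T^{0.95})$ against small corrections. Algorithm 2 has $\tilde O(T^{2/3})$ regret against them, and keeps $\tilde O(\sqrt T)$ external regret.

\begin{corollary}[No aggregation]\label{cor:union}
For every $d\ge4$ there are classes $\Phi^0,\Phi^1$, both containing all constant rules, such that for all $T\ge2$,
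\[
V_T(\Phi^0),\ V_T(\Phi^1)=\tilde O(\sqrt T),\qquad\text{but}\qquad V_T(\Phi^0\cup\Phi^1)=\tilde\Omega\big(\min\{T,\sqrt{dT}\}\big).
\]
\end{corollary}

\begin{remark}[The aggregation baseline]
A baseline discussed in \cite{LSZ} combines specialized algorithms by multiplicative weights. This works for algorithms that have low external regret over their classes of matrices, because one can average the matrices before taking a fixed point \cite{HLLZ}. Corollary~\ref{cor:union} shows that no method can combine arbitrary $\Phi$-regret minimizers.
\end{remark}

Finally, when the allowed moves generate a group, only a discrete set of exponents occurs.

\begin{corollary}[Groups]\label{cor:groups}
Fix an infinite group with a finite symmetric generating set, and let $G$ be the subgraph of its Cayley graph induced by the ball of radius $T$. If the group is virtually nilpotent, then $V_T(\Phi_{1,d})=T^{(D+1)/(D+2)+o(1)}$, where $D\in\N_+$ is its degree of growth. Otherwise $V_T(\Phi_{1,d})=T^{1-o(1)}$.
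\end{corollary}

\section{Conclusion}

When the experts carry a graph metric, volume growth determines the cost of adding local corrections to external regret, at every horizon and up to logarithmic factors. It also determines which guarantees can hold together across displacements. Adapting to sparsity costs only logarithms, whereas a learner that wants to exploit locality must in general commit to a radius. Appendix~\ref{app:discussion} lists the cases that remain open.

\section*{Appendix}
\appendix

Appendix~\ref{app:algorithm} specifies the algorithm. Appendix~\ref{app:ingredients} proves the lemmas, and Appendix~\ref{app:main} proves the theorems and corollaries. Appendix~\ref{app:discussion} discusses their scope.

\section{Details of the Algorithm}\label{app:algorithm}

\paragraph{Algorithm 1 (anchor weights).} The algorithm runs in epochs. The first epoch has learning rate $\eta_1=\min\{1/4,\sqrt{\Lambda/(4T)}\}$, and each later epoch halves the rate. Within an epoch of rate $\eta$, number the rounds from $1$ and let $x_1$ be uniform. In round $t$:
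\begin{enumerate}
\item Set $M_{t,a}=\max_{s\le t}x_{s,a}$ and $\lambda_{t,a}=\log(dM_{t,a})$.
\item Predict $u_{t,a}=x_{t,a}\big(1+(\inner{x_t}{\lambda_t}-\lambda_{t,a})/\Lambda\big)$.
\item Observe $l_t$ and set $x_{t+1,a}=x_{t,a}\big(1+\eta(\inner{x_t}{l_t}-l_{t,a})\big)$.
\item If $\|M_{t+1}\|_1\ge3\Lambda^2$, declare the epoch \emph{complete} and start the next one.
\end{enumerate}
Step 3 is the Prod update of \cite{CMS}, applied to instantaneous regrets. The tilt in Step 2 is modeled on the pathwise proof of Doob's $L\log L$ inequality \cite{ABPST}.

\paragraph{Algorithm 2 (main algorithm, with radius $r$).} Let $j_{\max}=\lceil\log_2(dT)\rceil$. For each expert $a$ and each $j\in[0:j_{\max}]$, keep a copy $(a,j)$ of the local learner at $a$. In round $t$:
\begin{enumerate}
\item Obtain $u_t$ from Algorithm 1 and expand it in binary:
\[
u_{t,a}=v_{t,a}+\sum_{j=0}^{j_{\max}}2^{-j}z_t^{a,j},\qquad z_t^{a,j}\in\{0,1\},\quad 0\le v_{t,a}<2^{-j_{\max}}.
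\]
\item Let $p_t^{a,j}\in\Delta(d)$ be the current prediction of copy $(a,j)$. Play
$p_t=v_t+\sum_{a,j}2^{-j}z_t^{a,j}p_t^{a,j}$.
\item Pass $l_t$ to Algorithm 1 and to the copies with $z_t^{a,j}=1$. The other copies are not updated.
\end{enumerate}

\section{Details of the Technical Ingredients}\label{app:ingredients}

\subsection{Choosing Few Anchors}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Consider an epoch with rate $\eta\le1/4$ and $n$ rounds. Step 3 preserves positivity and total mass, so $x_t\in\Delta(d)$. Since $0\le\lambda_{t,a}\le\log d$, we also have $u_t\in\Delta(d)$ and $u_{t,a}\le2x_{t,a}$.

Fix an expert $i$. From $x_{n+1,i}\le1$ and the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\begin{equation}\label{eq:prod}
\sum_{t=1}^n(\inner{x_t}{l_t}-l_{t,i})\le\frac{\log d}{\eta}+4\eta n.
\end{equation}
By Steps 2 and 3,
\[
\inner{u_t-x_t}{l_t}=\frac1\Lambda\sum_a\lambda_{t,a}x_{t,a}(\inner{x_t}{l_t}-l_{t,a})=\frac{\inner{\lambda_t}{x_{t+1}-x_t}}{\eta\Lambda}.
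\]
Whenever $M_{t+1,a}>M_{t,a}$ we have $x_{t+1,a}=M_{t+1,a}$. Using $\log z\ge1-1/z$, it follows in all cases that
\[
(\lambda_{t+1,a}-\lambda_{t,a})\,x_{t+1,a}\ge M_{t+1,a}-M_{t,a}.
\]
Summation by parts, with $\lambda_1=0$ and $\|M_1\|_1=1$, gives
\[
\sum_{t=1}^n\inner{\lambda_t}{x_{t+1}-x_t}
=\inner{\lambda_{n+1}}{x_{n+1}}-\sum_{t=1}^n\inner{\lambda_{t+1}-\lambda_t}{x_{t+1}}
\le\Lambda-\|M_{n+1}\|_1.
\]
Together with Eq.~\eqref{eq:prod}, this yields
\begin{equation}\label{eq:epoch}
\sum_{t=1}^n(\inner{u_t}{l_t}-l_{t,i})\le\frac\Lambda\eta\left(1-\frac{\|M_{n+1}\|_1}{\Lambda^2}\right)+4\eta n.
\end{equation}

The first term on the right is always at most $\Lambda/\eta$, and it is at most $-2\Lambda/\eta$ in a complete epoch. If there are several epochs, this term for the last epoch is cancelled by the term for the preceding one. The total regret is therefore at most $\Lambda/\eta_1+4\eta_1T$. This equals $4\sqrt{\Lambda T}$ when $T\ge4\Lambda$. For smaller $T$, the trivial bound $2T$ is at most $4\sqrt{\Lambda T}$.

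If epoch $e$ is complete, Eq.~\eqref{eq:epoch} gives $-2T\le-2\Lambda/\eta_e+T$. Thus $2^{e+1}\le1/\eta_e\le3T/2$, so there are at most $\log_2(2T)$ epochs. In an epoch of $n$ rounds, every $u_t$ is coordinatewise at most $2M_n$, and $\|M_n\|_1<3\Lambda^2$. Summing over epochs proves the second claim.
\end{proof}

\subsection{Learning Near an Anchor}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\tilde l_{t,i}=l_{t,i}+2\rho(a,i)/r$ on the component of $a$. On $B(a,r)$ these losses lie in $[-1,3]$. Since $l_{t,i}-l_{t,a}\le\tilde l_{t,i}-\tilde l_{t,a}$, the first claim follows from Lemma~\ref{lem:hait}.

Define a rule $\phi_a$ on $B(a,r)$ by $\phi_a(i)=\phi(i)$ if $\phi(i)\in B(a,r)$, and $\phi_a(i)=a$ otherwise. It moves at most $\min\{k_\phi,\beta(r)\}$ experts. If $\phi(i)$ is outside the ball, then $\tilde l_{t,\phi(i)}\ge1\ge\tilde l_{t,a}$. So $\tilde l_{t,\phi_a(i)}\le\tilde l_{t,\phi(i)}$ for all $i\in B(a,r)$. By the triangle inequality,
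\[
l_{t,i}-l_{t,\phi(i)}\le\tilde l_{t,i}-\tilde l_{t,\phi(i)}+\frac{2w_\phi}{r}\le\tilde l_{t,i}-\tilde l_{t,\phi_a(i)}+\frac{2w_\phi}{r}.
\]
Average over the learner's prediction, sum over $t$, and apply Lemma~\ref{lem:hait} to $\phi_a$.
\end{proof}

\subsection{An Adversary on a Tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We describe rewards $g_t\in[0,1]^d$ and use the losses $l_t=-g_t$. Let $o$ be the root. Note that $h\ge1$, and that $R_0\ge0$ because the identity is a short rule.

\paragraph{Step 1} Heights and probabilities.

List the children of a node $x$ as $x^1,x^2,\dots$ in nonincreasing order of subtree size, and put $x^0=x$. The edge from $x$ to $x^j$ is \emph{light} if $j\ge2$. Crossing a light edge at least halves the subtree size, so a path from $o$ has at most $\log_2N$ light edges. The nodes $x^1$ with $x\in S$ are \emph{marked}. There are $|S|$ of them, and $o$ is not marked. Set
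\[
\kappa=\frac2L=\frac1{4\log_2(2N)},\qquad m=\left\lceil\sqrt{T/|S|}\right\rceil,\qquad \gamma=\frac1{4h},\qquad \gamma'=\min\left\{\gamma,\frac1{16m}\right\}.
\]
Let $\gamma_x=\gamma'$ for $x\in S$, and $\gamma_x=\gamma$ for every other expert. Define the increments $\delta_{x,1}=\gamma_x$ and $\delta_{x,j}=\kappa$ for $j\ge2$, and the heights
\[
H(o)=\frac14,\qquad H(x^j)=H(x)+\delta_{x,j}.
\]
Then $1/4\le H\le1/4+h\gamma+\kappa\log_2N\le3/4$.

Define $q_{x,1}=\kappa$ and $q_{x,j+1}=q_{x,j}\delta_{x,j}/2$ for all $j\ge1$. Consecutive terms have ratio at most $1/8$. Hence, for $j\ge1$ and $n\in[1:b]$,
\begin{equation}\label{eq:q}
\sum_{j'\ge j}q_{x,j'}\le\frac87q_{x,j},\qquad\qquad q_{x,n+1}=\gamma_xL^{-n}\ge\gamma_xL^{-b}.
\end{equation}

\paragraph{Step 2} The random rules and the rewards.

Draw the following objects independently before the game.
\begin{itemize}
\item For each node $x$, an index $J_x$. It equals $j$ with probability $q_{x,j}$ for each child $x^j$, and equals $0$ otherwise.
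\item For each marked node $y$, an infinite sequence of independent uniform signs. Let $\tau_y$ be the first time that its partial sum reaches $\pm m$. Let $\theta_y=1$ if the value reached is $-m$, and $\theta_y=0$ otherwise.
\end{itemize}
The rule $\phi^\downarrow$ sends each node $x$ to $x^{J_x}$. The rule $\phi^\uparrow$ sends each marked node $y$ with $\theta_y=1$ to its parent. Both fix all other experts. Let $\phi^o$ be the constant rule at $o$.

The rewards are produced by calling $\textsc{Visit}(o)$, where $\textsc{Visit}(x)$ is the following procedure.
\begin{enumerate}
\item For each child $x^j$ in order, call $\textsc{Visit}(x^j)$ and then test whether $J_x=j$. If so, return from $\textsc{Visit}(x)$.
\item If no test succeeded and $x$ is marked, run a \emph{phase} at $x$.
\end{enumerate}
A phase at $y$ lasts $\tau_y$ rounds and reads one sign of $y$ in each round. Let $\Pi$ be the path from $o$ to $y$, including both ends, and let $\xi_t$ be the sign read in round $t$. The rewards in that round are
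\[
g_{t,y}=H(y)+\frac{\xi_t}4,\qquad g_{t,i}=H(i)\ \text{ for } i\in\Pi\setminus\{y\},\qquad g_{t,i}=0\ \text{ for } i\notin\Pi.
\]
Only phases consume rounds. Let $T^*$ be their total length, and set $g_t=0$ for $t>T^*$. The game uses the first $T$ reward vectors. They do not depend on the learner.

\paragraph{Step 3} The adversary lasts long enough: $\E\min\{T,T^*\}\ge T/4$.

The phase at a marked node $y$ is run provided that $J_y=0$, and that $J_x=0$ at the upper end $x$ of each light edge between $o$ and $y$. These are at most $\log_2(2N)$ conditions. By Eq.~\eqref{eq:q}, each fails with probability at most $8\kappa/7$. So the phase is run with probability at least $5/7$. Whether it is run depends only on the indices $J_x$, and is therefore independent of $\tau_y$.

Kolmogorov's inequality gives $\Pr(\tau_y\le n)\le n/m^2$, and hence
\[
\E\min\{\tau_y,m^2\}=\sum_{n=0}^{m^2-1}\Pr(\tau_y>n)\ge\frac{m^2}2.
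\]
Let $Y$ be the sum of $\min\{\tau_y,m^2\}$ over the phases that are run. Then $Y\le T^*$, $Y\le|S|m^2$ and $\E Y\ge|S|m^2/4$. Since $T\le|S|m^2$, we have $\min\{T,T^*\}\ge TY/(|S|m^2)$. Taking expectations proves the claim.

\paragraph{Step 4} Every expert has positive conditional regret.

Let $\calF_t$ record all test outcomes and signs read before the sign of round $t$, or the whole execution if $t>T^*$. It determines $p_t$ and whether $t\le T^*$. Suppose $t\le T^*$. Then $\calF_t$ also determines the current marked node $y$ and its path $\Pi$. For $\bullet\in\{o,\uparrow,\downarrow\}$, put
\[
\Gamma^\bullet(i)=\E\big[g_{t,\phi^\bullet(i)}-g_{t,i}\ \big|\ \calF_t\big].
\]
We claim the following lower bounds.
\begin{center}
\begin{tabular}{l|ccc}
 & $\Gamma^o(i)$ & $\Gamma^\uparrow(i)$ & $\Gamma^\downarrow(i)$\\
\hline
$i\notin\Pi$ & $1/4$ & $0$ & $0$\\
$i\in\Pi\setminus\{y\}$ & $-1/2$ & $-\gamma'$ & $\gamma_iL^{-b}$\\
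$i=y$ & $-1/2$ & $\gamma'$ & $0$
\end{tabular}
\end{center}
The first row holds because $g_{t,i}=0$, $g_{t,o}=1/4$ and all rewards are nonnegative. The rest of the first column follows from $H\le3/4$ and $\E[\xi_t\mid\calF_t]=0$.

Let $i\in\Pi\setminus\{y\}$. The rule $\phi^\uparrow$ either fixes $i$ or lowers its reward by exactly $\gamma'$, so $\Gamma^\uparrow(i)\ge-\gamma'$. Let $i^j$ be the child of $i$ on $\Pi$. The only information about $J_i$ in $\calF_t$ is that $J_i\notin[1:j-1]$, an event of some probability $Z\in(0,1]$. The children after $i^j$ have reward zero, and $\xi_t$ is conditionally independent of $J_i$. Therefore
\[
\Gamma^\downarrow(i)\ge\frac1Z\Big(q_{i,j}\delta_{i,j}-H(i)\sum_{j'>j}q_{i,j'}\Big)
\ge\frac1Z\Big(2q_{i,j+1}-\frac67q_{i,j+1}\Big)\ge q_{i,j+1}\ge\gamma_iL^{-b},
\]
where we used Eq.~\eqref{eq:q}.

Now let $i=y$. A phase at $y$ is run only when $J_y=0$, so $\Gamma^\downarrow(y)=0$. Let $s$ be the sum of the signs already read in this phase, so that $|s|<m$. By the gambler's ruin formula, $\E[\theta_y\mid\calF_t,\xi_t]=(m-s-\xi_t)/(2m)$. Thus $\E[\theta_y\xi_t\mid\calF_t]=-1/(2m)$, and
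\[
\Gamma^\uparrow(y)=\E\Big[\theta_y\Big(-\gamma'-\frac{\xi_t}4\Big)\ \Big|\ \calF_t\Big]\ge-\gamma'+\frac1{8m}\ge\gamma'.
\]
This proves the table. Checking its three rows, we obtain for every expert $i$
\begin{equation}\label{eq:pointwise}
4\,\Gamma^o(i)+\frac3{\gamma'}\,\Gamma^\uparrow(i)+\frac{6L^b}{\gamma_i}\,\Gamma^\downarrow(i)\ \ge\ 1.
\end{equation}

\paragraph{Step 5} Summing over rounds.

Let $\phi^\downarrow_0$ agree with $\phi^\downarrow$ on $S$ and be the identity elsewhere. Let $\phi^\downarrow_1$ agree with $\phi^\downarrow$ outside $S$ and be the identity on $S$. Multiply Eq.~\eqref{eq:pointwise} by $p_{t,i}\mathbf 1[t\le T^*]$, sum over $i$ and $t\le T$, and take expectations. Rounds after $T^*$ contribute no regret, so Step 3 gives
\[
\frac T4\le\E\left[4\reg_T(\phi^o)+\frac3{\gamma'}\reg_T(\phi^\uparrow)+\frac{6L^b}{\gamma'}\reg_T(\phi^\downarrow_0)+\frac{6L^b}{\gamma}\reg_T(\phi^\downarrow_1)\right].
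\]
In every realization, $\phi^\uparrow$ and $\phi^\downarrow_0$ are short rules and $\phi^\downarrow_1$ is a tree rule. The assumed guarantees hold for every loss sequence, so
\[
\frac T8\le\frac{9L^bR_0}{\gamma'}+24L^bhR.
\]
Finally, $1/\gamma'\le4h+16m\le20h+16\sqrt{T/|S|}$ and $R_0\le R$. Hence
\[
\frac T8\le L^b\Big(204\,hR+144\,R_0\sqrt{T/|S|}\Big),
\]
and dividing by $204L^bT$ completes the proof.
\end{proof}

\subsection{Finding the Tree}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Run breadth-first search from the center of a largest ball of radius $r$, and stop after $N$ vertices. This gives a rooted subtree $\calT_0$ of $G$ with depth at most $r$.

\emph{Cells.} If $w\le5$, let every vertex of $\calT_0$ be its own cell, and set $s=1$. If $w\ge6$, set $s=\lfloor w/2\rfloor-2$ and form pairs by a standard procedure (cf.\ \cite{Sumner}). While two or more vertices remain, take a deepest one. Pair it with a remaining sibling if there is one, and with its parent otherwise, and delete the pair. What remains is a rooted tree or is empty. If the root is left over, it forms its own cell. In both cases $s\ge w/7$, and every cell has diameter at most $2$.

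\emph{Shortcuts.} For a cell $C$ not containing the root, take a shallowest member. Let $z(C)$ be its ancestor $s$ levels up in $\calT_0$, or the root if there are fewer levels. Declare the cell of $z(C)$ to be the parent of $C$. Passing to the parent reduces the smallest depth of a member by at least $s$, or to zero. So the cells form a tree of depth at most $\lceil r/s\rceil\le7\lceil r/w\rceil$.

Consider two cells that are parent and child, or siblings. If $w\le5$, their members are within distance $2$. If $w\ge6$, every member of $C$ is within distance $s+1$ of $z(C)$, so their members are within distance $2(s+1)+2\le w$.

\emph{Degrees.} For every cell, arrange its children into a balanced binary tree, and attach only the root of this binary tree to the cell. Each cell now has at most three children: two former siblings and one former child. Every edge joins two cells of the kind just considered. The depth grows by a factor of at most $\log_2(2N)$.

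\emph{Short edges.} If $w\le5$, take $S$ to be the set of all internal nodes. Then $|S|\ge(N-1)/3\ge N/6$. If $w\ge6$, replace each pair by an upper and a lower node. The upper node takes the incoming edge and has the lower node as its only child, and the lower node takes the outgoing edges. Let $S$ be the set of upper nodes, so that $|S|=\lfloor N/2\rfloor\ge N/6$. In both cases the final depth is at most $14\lceil r/w\rceil\log_2(2N)+1$.
\end{proof}

\section{Proof of Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n_{a,j}=\sum_tz_t^{a,j}$ be the number of rounds seen by copy $(a,j)$. Then $\sum_{a,j}2^{-j}n_{a,j}\le T$. If $n_{a,j}>0$, then $2^{-j}\le\max_tu_{t,a}$. Summing a geometric series and using Lemma~\ref{lem:anchor}, we get $\sum_{a,j:\,n_{a,j}>0}2^{-j}\le2K$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_{a,j}2^{-j}\sqrt{n_{a,j}}\le\sqrt{2KT}.
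\end{equation}

For the external regret, note that
\[
\inner{p_t-u_t}{l_t}=\sum_{a,j}2^{-j}z_t^{a,j}\big(\inner{p_t^{a,j}}{l_t}-l_{t,a}\big).
\]
Lemmas~\ref{lem:anchor} and~\ref{lem:local} and Eq.~\eqref{eq:cs} give $\ext_T\le4\sqrt{\Lambda T}+c\sqrt{KT\log(2d)}\le cQ\sqrt T$.

Next let $\phi$ be deterministic and different from the identity, whose regret is zero. The regret is linear in $p_t$. Since $\|v_t\|_1\le1/T$, the remainders $v_t$ contribute at most $2$ in total. By Lemma~\ref{lem:local} and Eq.~\eqref{eq:cs},
\begin{align*}
\reg_T(\phi)&\le2+\sum_{a,j}2^{-j}\left(\frac{2w_\phi n_{a,j}}r+c\sqrt{n_{a,j}\min\{k_\phi,\beta(r)\}\log(2d)}\right)\\
&\le\frac{2w_\phi T}r+cQ\sqrt{T\min\{k_\phi,\beta(r)\}}.
\end{align*}
A general $\phi$ is the mean of the deterministic rule obtained by sampling one entry from each row. Sampling increases neither $w_\phi$ nor $k_\phi$, so the bound extends by linearity.
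\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Write $\sigma(r)=\sqrt{T\min\{k,\beta(r)\}}$. Fix $r\in\N_+$ and $w\in[2:d]$, and let $N=\min\{\beta(r),k+1,T\}\ge2$. Take the tree of Lemma~\ref{lem:geometry}. Its tree rules move at most $k$ experts and have displacement at most $w$, and its short rules have displacement at most $2$. Thus Lemma~\ref{lem:tree} applies with $b=3$, $R_0=f(2)$ and $R=f(w)$. Here
\[
L\le c\log T,\qquad \frac hT\le\frac{c\log T}{\min\{T,wT/r\}},\qquad \sqrt{6|S|T}\ge\min\{T,\sigma(r)\}.
\]
So there is $P=c\log^4T$, independent of $r$ and $w$, such that
\begin{equation}\label{eq:dichotomy}
Pf(w)\ge\min\{T,wT/r\}\qquad\text{or}\qquad Pf(2)\ge\min\{T,\sigma(r)\}.
\end{equation}

The function $f$ is nondecreasing. If $Pf(2)\ge T$, the theorem holds with any $r$, so assume $Pf(2)<T$. If $\sigma(1)>Pf(2)$, then Eq.~\eqref{eq:dichotomy} at $r=1$ gives $Pf(2)\ge T$, a contradiction. Hence there is a largest $r\in[1:dT]$ with $\sigma(r)\le Pf(2)$. It does not depend on $w$, and $Pf(w)\ge\sigma(r)$ for all $w\in[2:d]$.

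If $r<dT$, then Eq.~\eqref{eq:dichotomy} at $r+1$ gives $2Pf(w)\ge\min\{T,wT/r\}$. If $r=dT$, then $wT/r\le1\le\sigma(r)$. In both cases $3Pf(w)\ge\min\{T,wT/r+\sigma(r)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\sigma$ as above, Eq.~\eqref{eq:rate} can be written as
\[
\calR_T(w,k)=\inf_{r\in\N_+}\min\{T,\ wT/r+\sigma(r)\}.
\]
The upper bound follows from Theorem~\ref{thm:upper}, the inequality $\sigma(r)\ge\sqrt T$, and the trivial bound $2T$.

For the lower bound, take any algorithm. If its external regret exceeds $T/32$ on some sequence, we are done, because $\Phi_{w,k}$ contains the constant rules. Otherwise Theorem~\ref{thm:frontier} gives the claim for $w\ge2$.

For $w=1$ and maximum degree at most $b$, apply Lemma~\ref{lem:tree} directly to the breadth-first tree $\calT_0$ on $N=\min\{\beta(r),k+1,T\}$ vertices. Take $h=r$ and $R_0=R=f(1)$, and let $S$ be the set of all internal nodes, so that $|S|\ge N/(2b)$. This gives Eq.~\eqref{eq:dichotomy} for $w=1$, with $f(1)$ in place of $f(2)$, and with $P=c_b\log^bT$ for a constant $c_b$ depending on $b$. The rest of the proof of Theorem~\ref{thm:frontier} is unchanged.
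\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conflict}]
For small enough $c$, the hypothesis implies $\ext_T\le T/32$. Apply Theorem~\ref{thm:frontier} with $k=d$. Since $f(d)$ is the worst-case swap regret, taking $c$ below the constant of that theorem forces $dT/r+\sqrt{T\beta(r)}<T$. Hence $r>d$, so $\beta(r)=d$ and $\sqrt{dT}<T$. The same theorem at $w=2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
Let $G$ be the binary tree on $[1:d]$ in which the parent of $i\ge2$ is $\lfloor i/2\rfloor$. Split its edges into graphs $G^0$ and $G^1$ according to the parity of the depth of the upper endpoint. Let $\Phi^e$ be the class $\Phi_{1,d}$ of $G^e$. Each component of $G^e$ has at most three vertices, so Theorem~\ref{thm:upper} with $r=T$ gives $V_T(\Phi^e)\le cQ\sqrt T$.

Take a deterministic rule of displacement at most $1$ in $G$, and sort the experts it moves by the graph containing the edge they use. Its regret is then the sum of the regrets against a rule in $\Phi^0$ and a rule in $\Phi^1$. Thus $2V_T(\Phi^0\cup\Phi^1)$ is at least the minimax regret of the class $\Phi_{1,d}$ of $G$. This graph has degree at most $3$, and $\beta(r)=d$ for $r\ge\log_2d$. So $\calR_T(1,d)\ge\min\{T/\log_2d,\sqrt{dT}\}$, and Theorem~\ref{thm:main} finishes the proof.
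\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
Let $\nu(r)$ be the volume of a ball of radius $r$ in the full Cayley graph. Then $\beta(r)=\nu(\min\{r,T\})$, and $G$ has bounded degree.

A virtually nilpotent infinite group has $\nu(r)\asymp r^D$ for a positive integer $D$ \cite{Bass,Guiv}. In this case $\log d=O(\log T)$, and the infimum in Eq.~\eqref{eq:rate} is of order $T^{(D+1)/(D+2)}$, attained at $r\asymp T^{1/(D+2)}$.

For any other group, $\nu(r)/r^D\to\infty$ for every $D$, by Gromov's theorem \cite{Gromov} in the form proved in \cite{vdDW}. Then $\calR_T(1,d)=\Omega(T^{(D+1)/(D+2)})$ for every $D$. Theorem~\ref{thm:main} gives both claims.
\end{proof}

\section{Discussion}\label{app:discussion}

The constant rules matter in our formulation, and they explain why $\beta$ is a maximum over centers. If $G$ is the disjoint union of one edge and a large binary tree, a learner that ignores external regret can stay on the edge and have $O(\sqrt T)$ local regret. This is what the free choice of root in \cite{BZ} allows. Theorem~\ref{thm:frontier} shows that even the weak requirement $\ext_T\le T/32$ forces the learner to pay for the largest ball. Theorem~\ref{thm:upper} shows that strengthening the requirement to $\tilde O(\sqrt T)$ then costs only logarithms. We do not determine the minimax local regret when no external guarantee is required.

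Three other questions remain open here. The lower bound uses moves in both directions, so it does not characterize directed graphs. For $w=1$ it requires bounded degree, because siblings can no longer be joined. Finally, the logarithmic factors in Theorem~\ref{thm:main} do not match. In particular, when $\calR_T$ is nearly linear, they hide the sublinear upper bounds of \cite{DDFG,PR}.

\end{document}
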